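\documentclass[final]{siamltex}

\usepackage{amsmath,amssymb,bm}

\newcommand{\mA}{\bm{A}}
\newcommand{\mB}{\bm{B}}
\newcommand{\mC}{\bm{C}}
\newcommand{\mE}{\bm{E}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mJ}{\bm{J}}
\newcommand{\mK}{\bm{K}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\mR}{\bm{R}}
\newcommand{\mS}{\bm{S}}
\newcommand{\mT}{\bm{T}}
\newcommand{\mU}{\bm{U}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mSigma}{\bm{\Sigma}}
\newcommand{\mGamma}{\bm{\Gamma}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
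\newcommand{\vz}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}[2]{\operatorname{dist}(\operatorname{ran}(#1),\,\operatorname{ran}(#2))}

\title{COMPUTING ACTIVE SUBSPACES OF SMOOTH FUNCTIONS WITH ADAPTIVE QUERIES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An active subspace is a dominant eigenspace of the second moment matrix of a function's gradient, and the eigenvalues tell the user whether such a subspace exists. Both are usually estimated from independent gradient samples. We ask what changes when each query may depend on earlier answers. We consider functions of $m$ Gaussian or uniform inputs whose Hessian and mean gradient have norm at most one. A query returns a gradient or a Hessian-vector product. We show that $O(\sqrt m\,\eps^{-2}+k\eps^{-3}\log^2(m/\eps))$ queries give the first $k$ eigenvalues to absolute error $\eps$, with no assumption on gaps. For uniform inputs, large $m$, and small $\eps$, we prove three lower bounds: (i) the first eigenvalue requires $\Omega(\min\{m,\sqrt m\,\eps^{-2}\})$ queries; (ii) it requires $\Omega(m)$ queries if they are chosen in advance, as in Monte Carlo; and (iii) the first eigenvector requires $\Omega(m)$ queries even with adaptivity and a constant gap. Thus, in the worst case, detecting an active subspace is quadratically cheaper than finding it. The polynomial costs of adaptive methods are due entirely to the mean gradient. If that vector is known, as it is for even functions, then $O(\log^2 m)$ queries give both the eigenvalues and the subspace, for fixed subspace dimension, gap, and accuracy.
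\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{ACTIVE SUBSPACES WITH ADAPTIVE QUERIES}{ACTIVE SUBSPACES WITH ADAPTIVE QUERIES}

\section{Introduction}
\label{sec:intro}

A simulation with many inputs may respond much more strongly along a few directions in its input space than along the others. The \emph{active subspace} of the simulation's output $f$ collects these directions~\cite{cdw}. It is spanned by the leading eigenvectors of $\mC=\E[\nabla f\,\nabla f^T]$, where the expectation is over the $m$ inputs. An analyst first inspects the eigenvalues of $\mC$ for a gap and then, if there is one, uses the eigenvectors. Each gradient requires a run of the simulation, so the number of gradients measures the cost of both steps.

Constantine and Gleich~\cite{cg} bound this cost for the Monte Carlo method, which averages outer products of gradients at independent points. They point out that randomized low-rank algorithms would apply if one could multiply vectors by $\mC$, and that such products are not readily available. Their analysis treats the gradient as an arbitrary bounded random vector. However, the analyst is free to choose where the next gradient is evaluated, and a gradient field has a symmetric Jacobian. Can these two facts reduce the cost? If so, do the eigenvalues and the eigenvectors benefit equally?

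We answer these questions for functions whose Hessian and mean gradient are bounded independently of $m$. Table~\ref{tab} summarizes the answers. Adaptive queries reduce the cost of the eigenvalues from order at least $m$ to order $\sqrt m$, and no further. They cannot reduce the cost of the subspace below order $m$. Both obstacles come from a single vector, the mean gradient $\vb=\E[\nabla f]$. Once $\vb$ is known, both costs are polylogarithmic.

\begin{table}[ht]
\caption{Worst-case number of queries for uniform inputs on the cube, when the Hessian and the mean gradient $\vb$ have norm at most one. The number of eigenpairs, the gap (needed only for the subspace), and a small absolute accuracy are fixed. The lower bounds concern the first eigenpair.}
\label{tab}
\centering
\begin{tabular}{lcc}
\hline
 & eigenvalues & subspace\\
\hline
nonadaptive queries, $\vb$ unknown & $\Omega(m)$ & $\Omega(m)$\\
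adaptive queries, $\vb$ unknown & $\Theta(\sqrt m)$ & $\Theta(m)$\\
adaptive queries, $\vb$ known & $O(\log^2 m)$ & $O(\log^2 m)$\\
\hline
\end{tabular}
\end{table}

In Section~\ref{sec:asm} we define the problem and write the covariance of the gradient as an average of products of Hessians. This supplies the missing matrix-vector products. In Section~\ref{sec:comp} we use them to prove the upper bounds. The main result there is Theorem~\ref{thm:main}, which finds how far $\vb\vb^T$ moves each eigenvalue from far fewer samples than it takes to estimate $\vb$. In Section~\ref{sec:lower} we prove the lower bounds with quadratic and cubic polynomials.

\paragraph{Notation}
Vectors are bold and lower case, and matrices are bold and upper case. A hat marks an estimate. The symbol $\|\cdot\|$ is the Euclidean norm or the operator norm it induces. Eigenvalues and singular values $\sigma_j(\cdot)$ are listed in decreasing order. The distance between subspaces of equal dimension is the norm of the difference of their orthogonal projectors, and $\mP_V$ is the projector onto $V$. We write $|Z|$ for the Lebesgue measure of $Z\subset\R$. Constants implied by $O(\cdot)$ in theorems are absolute.

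\section{Active subspaces}
\label{sec:asm}

Let $\sX\subseteq\R^m$ be open and convex, with $m\geq2$. We assume that the input distribution $\rho$ is the law of $\phi(\vz)$, where $\vz$ is a standard Gaussian vector in $\R^m$ and $\phi:\R^m\to\sX$ is a known $C^1$ map whose Jacobian satisfies $\|\phi'\|\leq1$. The identity map gives Gaussian inputs. The map with components $2\Phi(z_i)-1$, where $\Phi$ is the standard normal distribution function, gives uniform inputs on the cube $(-1,1)^m$.

For $f\in C^2(\sX)$ with bounded Hessian $\mH(\vx)$, define
\begin{equation}
\vb=\int\nabla f\,d\rho,\qquad
\mC=\int\nabla f\,\nabla f^T\,d\rho,\qquad
\mSigma=\mC-\vb\vb^T.
\end{equation}
Denote the eigenvalues of $\mC$ by $\lambda_1\geq\cdots\geq\lambda_m$. When $\lambda_n>\lambda_{n+1}$, the $n$-dimensional active subspace is the range of the matrix $\mW_1$ of the first $n$ eigenvectors. We study the class
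\begin{equation}
\sF=\left\{f\in C^2(\sX)\;:\;\|\mH(\vx)\|\leq1\text{ for all }\vx\in\sX,\;\;\|\vb\|\leq1\right\}.
\end{equation}
If the two bounds are $\beta$ instead of one, then our results apply to $f/\beta$, and eigenvalue errors and gaps are measured in units of $\beta^2$.

A \emph{query} specifies a point $\vx\in\sX$ and a direction $\vw$, and it returns $f(\vx)$, $\nabla f(\vx)$, and $\mH(\vx)\vw$. The last vector is a limit of differences of two gradients; Section~\ref{sec:approx} shows when gradients alone suffice. A method may be randomized, and its cost is the largest number of queries it makes. It is \emph{nonadaptive} if its points and directions do not depend on the answers. We assume exact arithmetic.

The following lemma is the classical Gaussian covariance identity~\cite{bgh} applied to the gradient. Let $\mJ(\vz)=\mH(\phi(\vz))\,\phi'(\vz)$ be the Jacobian of $\vz\mapsto\nabla f(\phi(\vz))$.

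\begin{lemma}
\label{lem:cov}
Assume $\|\mH\|\leq1$ on $\sX$. Let $\vz,\vz'$ be standard Gaussian vectors and let $\tau$ be uniform on $[0,1]$, all independent. Set $\vz_\tau=\tau\vz+\sqrt{1-\tau^2}\,\vz'$ and
\begin{equation}
\label{eq:A}
\mA=\tfrac12\left(\mJ(\vz)\mJ(\vz_\tau)^T+\mJ(\vz_\tau)\mJ(\vz)^T\right).
\end{equation}
Then $\|\mA\|\leq1$ and $\E[\mA]=\mSigma$. In particular, $\|\mSigma\|\leq1$.
\end{lemma}

\begin{proof}
The norm bound follows from $\|\mJ\|\leq1$. Fix $\vw$, and let $g(\vz)=\vw^T\nabla f(\phi(\vz))$. This function is Lipschitz, with gradient $\mJ^T\vw$. Let $g_j$ be its Hermite component of degree $j$. The entries of $\nabla g_j$ have Hermite degree $j-1$, and $\E\|\nabla g_j\|^2=j\,\E[g_j^2]$. Mehler's formula gives
\[
\vw^T\E[\mA\mid\tau]\,\vw=\E[\nabla g(\vz)^T\nabla g(\vz_\tau)\mid\tau]=\sum_{j\geq1}j\,\tau^{j-1}\,\E[g_j^2].
\]
The integral over $\tau$ is $\sum_{j\geq1}\E[g_j^2]=\operatorname{Var}(g)=\vw^T\mSigma\vw$.
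\end{proof}

The Monte Carlo sample $\nabla f\,\nabla f^T$ can have norm of order $m$, while $\mA$ has norm at most one. Moreover, $\mJ^T\vw=(\phi')^T\mH\vw$ because the Hessian is symmetric. A product $\mA\vw$ therefore costs four queries.

Two examples show what is gained. For $f=\|\vx\|^2/2$ on the cube, $\mC=\mI/3$. The Monte Carlo matrix built from $N$ gradients has rank at most $N$ and expected trace $m/3$, so its first eigenvalue has mean at least $m/(3N)$. For $f=\cos(\alpha x_1)/\alpha^2$ with $\alpha$ large, $\E[\mH^2]$ has norm near $1/2$, although $\|\mC\|\leq\alpha^{-2}$. Thus one cannot replace the two correlated points in \eqref{eq:A} by a single point.

Throughout, $\Delta\in[1,m]$ is a known upper bound on $\tr(\mSigma)$. By Lemma~\ref{lem:cov}, $\Delta=m$ is valid on all of $\sF$. If $\|\nabla f\|\leq L$ with $1\leq L^2\leq m$, then $\Delta=L^2$ is also valid.

\subsection{Related literature}
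Holodnak, Ipsen, and Smith~\cite{his} sharpen the bounds of~\cite{cg}. They show that
\begin{equation}
\label{eq:his}
N\geq\frac{8}{3\eps^2}\,\frac{L^2}{\lambda_1}\,\log\left(\frac{4\tr(\mC)}{\delta\lambda_1}\right)
\end{equation}
independent gradients estimate $\mC$ to error $\eps\lambda_1$ with probability $1-\delta$. Lam, Zahm, Marzouk, and Willcox~\cite{lzmw} obtain related bounds and reduce the cost with low-fidelity models. The bound \eqref{eq:his} needs no assumption on the Hessian, but it is at least linear in $\tr(\mC)/\lambda_1$. Our eigenvalue bound depends on the square root of the trace. It is an improvement when the trace is large and $\lambda_1$ is comparable to the square of the Hessian bound. Wycoff, Binois, and Wild~\cite{wbw} choose evaluation points sequentially with a Gaussian process model. Lee~\cite{lee} treats the mean and the covariance of the gradient separately in order to define a modified active subspace. We are not aware of earlier work that determines how the adaptive query complexity of the eigenpairs of $\mC$ grows with $m$.

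For a quadratic $f$, a query is a matrix-vector product. Randomized subspace and Krylov iterations then need a number of steps that is logarithmic in $m$~\cite{hmt,musco}, and Simchowitz, El Alaoui, and Recht~\cite{ser} prove that the logarithm is necessary. Theorem~\ref{thm:known} extends the upper bound to nonlinear gradients at the price of a second logarithm. Theorem~\ref{thm:nonadaptive} is a version of a known lower bound for sketching the operator norm~\cite{liwoodruff}; we include a short proof for the class $\sF$.

Statisticians have long known that the length of an $m$-dimensional mean can be estimated from order $\sqrt m$ samples by inner products of independent observations, and that this order is optimal for Gaussian noise~\cite{baisar,ingster}. Kong and Valiant~\cite{kv} use this effect to estimate the quality of a linear predictor that cannot yet be learned. Chen, Cheng, and Fan~\cite{ccf} show that nonsymmetric arrangements of independent noise can improve eigenvalue estimates. We combine this idea with the secular equation~\cite{golub} and Krein's spectral shift function for rank-one perturbations~\cite{simon}.

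\section{Computing active subspaces adaptively}
\label{sec:comp}

Suppose first that $\vb$ is known. For Gaussian or uniform inputs this covers every even $f$, since then $\vb=\mathbf 0$. The functions of a quadratic form discussed in~\cite[Section 2]{cg} are even. To estimate $k$ eigenpairs, proceed as follows.
\begin{enumerate}
\item Draw $M$ independent copies of $(\vz,\vz',\tau)$. They define copies $\mA_1,\dots,\mA_M$ of \eqref{eq:A} and the matrix
\begin{equation}
\label{eq:S}
\mS=\frac1M\sum_{j=1}^M\mA_j.
\end{equation}
This matrix is never formed. One product with it costs $4M$ queries.
\item Draw an $m\times k$ standard Gaussian matrix $\mG$, and compute $\mX=\mK^q\mG$, where $\mK=2\mI+\mS+\vb\vb^T$.
\item Return the numbers $\hat\lambda_j=\sigma_j(\mX)^{1/q}-2$ and the range of $\mX$.
\end{enumerate}

\begin{theorem}
\label{thm:known}
Let $f\in\sF$, assume $\vb$ is known, and let $0<\eps\leq1$. Each of the following can be achieved with probability at least $0.95$.
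\begin{enumerate}
\item[(i)] For $k\leq m$, estimates with $|\hat\lambda_j-\lambda_j|\leq\eps$ for all $j\leq k$, using $O(k\eps^{-3}\log^2(m/\eps))$ queries.
\item[(ii)] Given $0<\gamma\leq\lambda_n-\lambda_{n+1}$, a subspace within distance $\eps$ of $\operatorname{ran}(\mW_1)$, using $O(n\gamma^{-3}\eps^{-2}\log^2(m/\eps))$ queries.
\end{enumerate}
\end{theorem}

The proof uses the following concentration inequality and a standard estimate for subspace iteration.

\begin{theorem}[Matrix Bernstein, two-sided form of Theorem 1.4~\cite{tropp}]
\label{thm:bern}
Let $\mE_j$ be finitely many independent, symmetric, $m\times m$ random matrices with $\E[\mE_j]=\mathbf 0$, $\|\mE_j\|\leq R$, and $\|\sum_j\E[\mE_j^2]\|\leq v$. For $t\geq0$,
\[
\Prob{\Big\|\sum_j\mE_j\Big\|\geq t}\leq2m\exp\left(\frac{-t^2/2}{v+Rt/3}\right).
\]
\end{theorem}

Apply this to $\mE_j=\mA_j-\mSigma$ with $R=2$, $v=M$, and $t=M\eta$, where $0<\eta\leq1$. The right side is at most $2m\exp(-3M\eta^2/10)$. Hence
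\begin{equation}
\label{eq:M}
M=\lceil4\eta^{-2}\log(200m)\rceil
\qquad\text{implies}\qquad
\Prob{\|\mS-\mSigma\|>\eta}\leq0.01.
\end{equation}
Note that $\|\mS\|\leq1$ always.

\begin{lemma}
\label{lem:power}
Let $\mK$ be symmetric with eigenvalues $4\geq\kappa_1\geq\cdots\geq\kappa_m\geq1$, and let $\mU_1$ contain its first $k$ eigenvectors. Let $\mG$ be an $m\times k$ standard Gaussian matrix, and set $\omega=100m^{3/2}$. With probability at least $0.98$, the following hold for every $q$ and every $\mX$ with $\|\mX-\mK^q\mG\|\leq1/(2\omega)$.
\begin{enumerate}
\item[(i)] If $0<\eta\leq1$ and $q\geq8\eta^{-1}\log(2\omega)$, then $|\sigma_j(\mX)^{1/q}-\kappa_j|\leq\eta$ for $j\leq k$.
\item[(ii)] If $k<m$, then $\dist{\mX}{\mU_1}\leq4\omega^2(\kappa_{k+1}/\kappa_k)^q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Markov's inequality for the squared Frobenius norm gives $\|\mG\|\leq\omega$ with probability at least $0.99$. The matrix $\mU_1^T\mG$ is a square standard Gaussian matrix. The norm of each row of its inverse is the reciprocal of the distance from one column to the span of the others, and that distance is distributed as $|N(0,1)|$. With probability at least $0.99$ all $k$ distances exceed $1/(100k)$, so $\|(\mU_1^T\mG)^{-1}\|\leq\omega$. On these two events,
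\[
\kappa_j^q/\omega\leq\sigma_j(\mU_1^T\mK^q\mG)\leq\sigma_j(\mK^q\mG)\leq\omega\kappa_j^q,\qquad j\leq k.
\]
Since $\kappa_j\geq1$, we get $\kappa_j^q/(2\omega)\leq\sigma_j(\mX)\leq2\omega\kappa_j^q$. Taking $q$th roots bounds the error in (i) by $4(e^{\eta/8}-1)\leq\eta$. The distance in (ii) is at most $\|(\mI-\mU_1\mU_1^T)\mX\|/\sigma_k(\mX)$, and the numerator is at most $2\omega\kappa_{k+1}^q$.
\end{proof}

\begin{proof}\emph{(Theorem~\ref{thm:known}.)}
The eigenvalues of $\mK$ lie in $[1,4]$, and the procedure uses $4Mkq$ queries. For (i), take $\eta=\eps/2$ in \eqref{eq:M} and Lemma~\ref{lem:power}(i), and apply Weyl's inequality.

For (ii), take $k=n$ and $\eta=\gamma\eps/6$; note that $\gamma\leq\lambda_1\leq2$. With probability at least $0.99$, the matrix $\mE=\mK-2\mI-\mC$ satisfies
\begin{equation}
\label{eq:E}
\|\mE\|\leq\gamma\eps/3.
\end{equation}
The Davis--Kahan theorem~\cite{dk} then gives
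\[
\dist{\mU_1}{\mW_1}\leq\frac{\|\mE\|}{\gamma-\|\mE\|}\leq\frac\eps2.
\]
Also $\kappa_n-\kappa_{n+1}\geq\gamma/3$, so $\kappa_{n+1}/\kappa_n\leq1-\gamma/12$. With $q=\lceil12\gamma^{-1}\log(8\omega^2/\eps)\rceil$, Lemma~\ref{lem:power}(ii) contributes at most another $\eps/2$.
\end{proof}

When $\vb$ is unknown, we can replace it by a sample mean.

\begin{corollary}
\label{cor:subspace}
Let $f\in\sF$ with $\tr(\mSigma)\leq\Delta$. If $\vb$ is unknown, then the conclusion of Theorem~\ref{thm:known}(ii) holds with $O(\Delta\gamma^{-2}\eps^{-2})$ additional queries.
\end{corollary}

\begin{proof}
Average $N_0$ independent gradients, and project the result onto the unit ball to get $\hat\vb$. Then $\E\|\hat\vb-\vb\|^2\leq\Delta/N_0$. If $N_0\geq14400\,\Delta/(\gamma\eps)^2$, then
\[
\|\hat\vb\hat\vb^T-\vb\vb^T\|\leq2\|\hat\vb-\vb\|\leq\gamma\eps/6
\]
with probability at least $0.99$. Thus \eqref{eq:E} still holds with $\hat\vb$ in the definition of $\mK$, and the total failure probability is at most $0.04$.
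\end{proof}

\subsection{Eigenvalues without the mean gradient}
\label{sec:eigs}
The eigenvalues need only the square root of the number $\Delta$ that appears in Corollary~\ref{cor:subspace}.

\begin{theorem}
\label{thm:main}
Let $f\in\sF$ with $\tr(\mSigma)\leq\Delta$, let $k\leq m$, and let $0<\eps\leq1$. There is a method that does not know $\vb$, makes
\begin{equation}
\label{eq:main}
O\left(\frac{\sqrt\Delta}{\eps^2}+\frac{k\log^2(m/\eps)}{\eps^3}\right)
\end{equation}
queries, and with probability at least $0.95$ returns estimates with $|\hat\lambda_j-\lambda_j|\leq\eps$ for all $j\leq k$.
\end{theorem}

With order $\sqrt m$ samples, the error in the sample mean can have norm of order $m^{1/4}$, so a perturbation bound in norm is of no use. We work with a scalar function instead. In the next two lemmas, $\mS$ is a fixed symmetric matrix with $\|\mS\|\leq1$, and $0<\eta\leq1$. Let $\mu_j$ be the eigenvalues of $\mS$, let $\nu_j$ be those of $\mB=\mS+\vb\vb^T$, and set $\mu_0=2$. The eigenvalues interlace:
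\begin{equation}
\label{eq:interlace}
-1\leq\mu_j\leq\nu_j\leq\mu_{j-1}\leq2,\qquad j=1,\dots,m.
\end{equation}
For real $t$, write $\zeta=t+i\eta$ and $\mR=(\mS-\zeta\mI)^{-1}$, and define
\begin{equation}
\label{eq:D}
D(t)=1+\vb^T\mR\vb=\frac{\det(\mB-\zeta\mI)}{\det(\mS-\zeta\mI)}=\prod_{j=1}^m\frac{\nu_j-\zeta}{\mu_j-\zeta}.
\end{equation}
The first lemma says that a crude approximation of $D$ determines $\nu_j$, however closely the eigenvalues cluster.

\begin{lemma}
\label{lem:shift}
Let $\hat D:[-1,2]\to\mathbb C$ be measurable, and let
\begin{equation}
\label{eq:Z}
Z=\{t\in[-1,2]\,:\,|\hat D(t)-D(t)|>|D(t)|/2\}.
\end{equation}
Let $2=\hat\mu_0\geq\hat\mu_1\geq\cdots\geq\hat\mu_k$ satisfy $|\hat\mu_j-\mu_j|\leq\eta$, and define
\begin{equation}
\label{eq:est}
\hat\lambda_j=\hat\mu_j+\left|\{t\in[\hat\mu_j,\hat\mu_{j-1}]\cap[-1,2]\,:\,\re\hat D(t)<0\}\right|.
\end{equation}
Then $|\hat\lambda_j-\nu_j|\leq11\eta+|Z|$ for $j=1,\dots,k$.
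\end{lemma}

\begin{proof}
The $j$th factor in \eqref{eq:D} equals $\exp\int_{\mu_j}^{\nu_j}(s-\zeta)^{-1}ds$. By \eqref{eq:interlace}, the intervals $[\mu_j,\nu_j]$ have disjoint interiors. Denote their union by $Y$. Then
\[
D(t)=|D(t)|\,e^{i\theta(t)},\qquad
\theta(t)=\int_Y\frac{\eta\,ds}{(s-t)^2+\eta^2}.
\]
The integrand has integral $\pi$ over $\R$ and integral $2\arctan2$ over $(t-2\eta,t+2\eta)$. Also $\cos(2\arctan2)=-3/5$.

If $\mu_j+2\eta\leq t\leq\nu_j-2\eta$, then $(t-2\eta,t+2\eta)$ lies in $Y$, so $\re D(t)\leq-\frac35|D(t)|$. If $\nu_j+2\eta\leq t\leq\mu_{j-1}-2\eta$, then this interval misses $Y$, so $\re D(t)\geq\frac35|D(t)|$. In both cases $\re\hat D(t)$ has the same sign as $\re D(t)$ unless $t\in Z$. The two cases cover $[\mu_j,\mu_{j-1}]$ except for a set of measure at most $8\eta$. Therefore the measure of $\{t\in[\mu_j,\mu_{j-1}]:\re\hat D(t)<0\}$ differs from $\nu_j-\mu_j$ by at most $8\eta+|Z|$. Replacing the two endpoints and the leading term by their estimates adds at most $3\eta$.
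\end{proof}

The second lemma says that two independent sample means give such an approximation.

\begin{lemma}
\label{lem:Z}
Let $f\in\sF$ with $\tr(\mSigma)\leq\Delta$. Let $\hat\vb_1$ and $\hat\vb_2$ be independent, each the average of $N_0$ gradients at independent points drawn from $\rho$. Define
\[
\tilde D(t)=1+\hat\vb_1^T\mR\hat\vb_2,\qquad
\tilde Z=\{t\in[-1,2]\,:\,|\tilde D(t)-D(t)|>|D(t)|/3\}.
\]
Then $\E|\tilde Z|\leq300\sqrt\Delta/(\eta N_0)$.
\end{lemma}

\begin{proof}
Let $\mQ=(\mB-\zeta\mI)^{-1}$. The Sherman--Morrison formula gives $\mQ\vb=\mR\vb/D$ and $1/D=1-\vb^T\mQ\vb$. In particular,
\begin{equation}
\label{eq:Dinv}
1/|D|\leq1+\|\mQ\vb\|\leq2/\eta.
\end{equation}
The errors $\ve_1=\hat\vb_1-\vb$ and $\ve_2=\hat\vb_2-\vb$ are independent, with mean zero and covariance $\mSigma/N_0$. Since $\mR^T=\mR$,
\[
\frac{\tilde D-D}{D}=X_1+X_2,\qquad
X_1=(\ve_1+\ve_2)^T\mQ\vb,\qquad
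X_2=\frac{\ve_1^T\mR\ve_2}{D}.
\]
Using $\|\mSigma\|\leq1$,
\[
\E|X_1|^2\leq\frac{2\|\mQ\vb\|^2}{N_0},\qquad
\E|\ve_1^T\mR\ve_2|^2=\frac{\tr(\mSigma\mR\mSigma\mR^*)}{N_0^2}\leq\frac{\tr(\mSigma\mR^*\mR)}{N_0^2}.
\]
The spectral theorem gives $\int_\R\mR^*\mR\,dt=\int_\R\mQ^*\mQ\,dt=(\pi/\eta)\mI$. It follows that
\[
\int_{-1}^2\E|X_1|^2\,dt\leq\frac{2\pi}{\eta N_0},\qquad
\int_{-1}^2\frac{dt}{|D|^2}\leq6+\frac{2\pi}{\eta}\leq\frac{13}{\eta},
\]
where the second bound uses the first inequality in \eqref{eq:Dinv}. By the Cauchy--Schwarz inequality,
\[
\int_{-1}^2\E|X_2|\,dt\leq\left(\frac{13}{\eta}\right)^{1/2}\left(\frac{\pi\Delta}{\eta N_0^2}\right)^{1/2}=\frac{\sqrt{13\pi\Delta}}{\eta N_0}.
\]
At each point of $\tilde Z$, either $|X_1|>1/6$ or $|X_2|>1/6$, so $36|X_1|^2+6|X_2|\geq1$. Hence
\[
\E|\tilde Z|\leq\frac{72\pi+6\sqrt{13\pi\Delta}}{\eta N_0}\leq\frac{300\sqrt\Delta}{\eta N_0},
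\]
because $\Delta\geq1$.
\end{proof}

It remains to evaluate $\tilde D$ for all $t$ with few products. For $s\in[-1,1]$ and $t\in[-1,2]$, the number $(s-\zeta)(s-\bar\zeta)$ lies in $[\eta^2,10]$. Let $r_\ell$ be the Chebyshev polynomial of degree $\ell$ for this interval, scaled so that $r_\ell(0)=1$. On the interval it satisfies the familiar bound
\[
|r_\ell|\leq2\left(\frac{\sqrt{10}-\eta}{\sqrt{10}+\eta}\right)^{\ell}\leq2e^{-\ell\eta/2}.
\]
Therefore
\begin{equation}
\label{eq:pt}
p_t(s)=\frac{1-r_\ell\big((s-\zeta)(s-\bar\zeta)\big)}{s-\zeta}
\qquad\text{satisfies}\qquad
\|p_t(\mS)-\mR\|\leq\frac{2e^{-\ell\eta/2}}{\eta}.
\end{equation}
The numerator vanishes at $s=\zeta$, so $p_t$ is a polynomial in $s$ of degree $2\ell-1$. Its coefficients are continuous in $t$. The complete method is as follows.

\begin{enumerate}
\item Set $\eta=\eps/13$. Define $\mS$ by \eqref{eq:S}, with $M$ from \eqref{eq:M}.
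\item Compute $\mX=(2\mI+\mS)^q\mG$, with $\mG$ as in Lemma~\ref{lem:power} and $q=\lceil8\eta^{-1}\log(2\omega)\rceil$. Set $\hat\mu_0=2$ and $\hat\mu_j=\sigma_j(\mX)^{1/q}-2$ for $1\leq j\leq k$.
\item From fresh samples, compute $\hat\vb_1$ and $\hat\vb_2$ with $N_0=\lceil30000\sqrt\Delta/\eta^2\rceil$ gradients each.
\item With $\ell=\lceil2\eta^{-1}\log(192m/\eta^2)\rceil$, compute the numbers $\hat\vb_1^T\mS^j\hat\vb_2$ for $0\leq j<2\ell$. They determine $\hat D(t)=1+\hat\vb_1^Tp_t(\mS)\hat\vb_2$ for every $t$.
\item Return the estimates \eqref{eq:est}.
\end{enumerate}

\begin{proof}\emph{(Theorem~\ref{thm:main}.)}
The method makes at most $2N_0+4M(kq+2\ell)$ queries, which is of the order \eqref{eq:main}. Consider the following four events. First, $\|\mS-\mSigma\|\leq\eta$, which fails with probability at most $0.01$ by \eqref{eq:M}. Second, $|\hat\mu_j-\mu_j|\leq\eta$ for $j\leq k$, which fails with probability at most $0.02$ by Lemma~\ref{lem:power}. Third, $|\tilde Z|\leq\eta$, which fails with probability at most $0.01$ by Lemma~\ref{lem:Z} and Markov's inequality. We apply both lemmas conditionally on $\mS$. Fourth, $\|\hat\vb_1\|$ and $\|\hat\vb_2\|$ are at most $2\sqrt m$, which fails with probability at most $2/N_0$ because each sample mean has mean squared error at most $m/N_0$.

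All four events hold with probability at least $0.95$. When they do, \eqref{eq:pt} gives $|\hat D-\tilde D|\leq8m\,e^{-\ell\eta/2}/\eta\leq\eta/24$ on $[-1,2]$. We need only
\begin{equation}
\label{eq:slack}
|\hat D-\tilde D|\leq\eta/12.
\end{equation}
By \eqref{eq:Dinv}, this implies $|\hat D-\tilde D|\leq|D|/6$, so the set $Z$ in \eqref{eq:Z} is contained in $\tilde Z$. Lemma~\ref{lem:shift} gives $|\hat\lambda_j-\nu_j|\leq12\eta$. Weyl's inequality gives $|\nu_j-\lambda_j|\leq\|\mS-\mSigma\|\leq\eta$. The total error is at most $13\eta=\eps$.
\end{proof}

\subsection{Approximate Hessian products}
\label{sec:approx}
Some simulation codes provide gradients but no second derivatives. Suppose that $\mH$ is Lipschitz with a known constant $L_H$, which may be arbitrarily large. For a unit vector $\vw$ and a step $h$ with $\vx+h\vw\in\sX$,
\[
\left\|\frac{\nabla f(\vx+h\vw)-\nabla f(\vx)}{h}-\mH(\vx)\vw\right\|\leq\frac{L_Hh}{2}.
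\]
If the right side is at most $\xi\leq1$, then each product $\mS\vw$ is computed with error at most $3\xi\|\vw\|$. Our methods use $\mS$ only to form vectors $\mK^q\vg$, where $\vg$ is a column of $\mG$ and $\|\mK\|\leq4$, and vectors $\mS^j\hat\vb_2$. By induction, the errors in these vectors are at most
\[
\big((4+3\xi)^q-4^q\big)\|\vg\|
\qquad\text{and}\qquad
\big((1+3\xi)^j-1\big)\|\hat\vb_2\|.
\]
The method can evaluate these bounds, and they tend to zero with $\xi$. It can therefore choose $h$ so that the tolerance in Lemma~\ref{lem:power} and the tolerance \eqref{eq:slack} are met. For such $f$, Theorems~\ref{thm:known} and~\ref{thm:main} and Corollary~\ref{cor:subspace} hold with exact gradient evaluations alone, and the counts at most double. The steps required by this argument are very small, so it does not establish stability in floating point arithmetic.

\section{Lower bounds}
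\label{sec:lower}

We now take $\rho$ uniform on $(-1,1)^m$ and study two families of random polynomials. Let $d=\lfloor(m-1)/2\rfloor$, and write $\vx=(x_0,\vu,\vv)$ with $\vu,\vv\in\R^d$. If $m$ is even, one further coordinate is unused. A method \emph{solves} a problem if it succeeds with probability at least $2/3$ for each admissible $f$. In this section $c>0$ denotes an absolute constant, and $m$ exceeds an absolute constant. An event is \emph{likely} if its probability tends to one as $d\to\infty$, uniformly in all other parameters.

We use two standard facts about Gaussian arrays~\cite{ds}. A standard Gaussian $d\times d$ matrix likely has norm at most $3\sqrt d$. For $d'\geq d$, the singular values of a standard Gaussian $d\times d'$ matrix likely all lie within $2\sqrt d$ of $\sqrt{d'}$.

For a method with $N\geq1$ queries, set $r=2N$. We may assume $r\leq d/2$, since otherwise all the bounds below hold. Let $U$ and $V$ be the spans of the $\vu$-parts and the $\vv$-parts of the queried points and directions. Their dimensions are at most $r$. We analyze the method for each fixed value of its random seed and then average.

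\subsection{A quadratic model}
The first result shows that Theorems~\ref{thm:known}(i) and~\ref{thm:main} need adaptivity. In particular, no processing of independent gradient samples can match them.

\begin{theorem}
\label{thm:nonadaptive}
A nonadaptive method that solves the problem of estimating $\lambda_1$ to error $0.01$ for quadratics $f\in\sF$ with $\vb=\mathbf 0$ makes at least $cm$ queries.
\end{theorem}

\begin{proof}
Let $f=\vu^T\mT\vv/(10\sqrt d)$, so that $\lambda_1=\|\mT\|^2/(300d)$. Compare $\mT=\mG$ with $\mT=\mG+7\sqrt d\,\vp\vq^T$, where $\mG$ is standard Gaussian and $\vp,\vq$ are uniform unit vectors, all independent. On the likely event $\|\mG\|\leq3\sqrt d$, both functions lie in $\sF$, and $\lambda_1\leq9/300$ in the first case while $\lambda_1\geq16/300$ in the second. The two laws of the answers must therefore have total variation distance at least $1/4$, on average over the seed.

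Enlarge the fixed spaces $U$ and $V$ to dimension $r$. The answers are determined by the orthogonal projection $\mP_U\mT+(\mI-\mP_U)\mT\mP_V$ of $\mT$. With probability at least $0.9$, both $\|\mP_U\vp\|^2$ and $\|\mP_V\vq\|^2$ are at most $20r/d$. Condition on any such values of these two norms. The $\chi^2$ divergence of the resulting Gaussian mixture from the first law satisfies
\[
1+\chi^2=\E\exp\big(49d\,(\alpha_1\beta_1+\alpha_1\beta_2+\alpha_2\beta_1)\big).
\]
Here $\alpha_1=\vp^T\mP_U\vp'$ and $\alpha_2=\vp^T(\mI-\mP_U)\vp'$ for an independent copy $\vp'$ of the conditioned vector, and $\beta_1,\beta_2$ are defined in the same way from $\vq$ and $V$. The four variables are independent. A coordinate of a uniform unit vector in $\R^j$ has moment generating function at most $e^{t^2/(2j)}$. So the moment generating functions of $\alpha_1,\beta_1$ are at most that of $N(0,400r/d^2)$, and those of $\alpha_2,\beta_2$ are at most that of $N(0,2/d)$. The exponent is affine in each variable, so we may replace the variables by these Gaussians one at a time. This gives
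\[
1+\chi^2\leq\det(\mI-\mGamma^T\mGamma)^{-1/2}=1+O(r/d)
\]
for small $r/d$, where $\mGamma$ is a $2\times2$ matrix with entries $O(\sqrt{r/d})$. The total variation distance is at most $0.1+O(\sqrt{r/d})$, which forces $r\geq cd$.
\end{proof}

\subsection{A cubic model}
The next two results apply to every adaptive method.

\begin{theorem}
\label{thm:lowereig}
Let $0<\eps\leq10^{-4}$. A method that solves the problem of estimating $\lambda_1$ to error $\eps$ for cubic polynomials $f\in\sF$ makes at least $c\min\{m,\sqrt m/\eps^2\}$ queries.
\end{theorem}

\begin{theorem}
\label{thm:lowervec}
A method that solves the problem of estimating the one-dimensional active subspace to distance $1/2$ for cubic polynomials $f\in\sF$ with $\lambda_1-\lambda_2\geq1/2$ makes at least $cm$ queries.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:lowereig} show that the complexity of $\lambda_1$ on $\sF$ is $\Theta(\sqrt m/\eps^2)$ whenever $m^{-1/4}\leq\eps\leq10^{-4}$.

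Both proofs use the same family. Regard $T\in\R^{d\times d\times d}$ as a trilinear form and as a list of matrices $\mT_i=(T_{ijl})_{j,l}$. Define
\begin{equation}
g_T(\vx)=\frac1d\,T(\vu,\vv,\vv)=\frac1d\sum_{i=1}^du_i\,\vv^T\mT_i\vv,
\qquad
a_i=\frac{\tr(\mT_i)}{d}.
\end{equation}
The mean gradient of $g_T$ is $(0,\va/3,\mathbf 0)$. Let $G$ be a standard Gaussian array. Its vector of normalized traces $\va_G$ has law $N(0,\mI/d)$ and is independent of the traceless parts of the $\mG_i$. For $s>0$, let $\mathbb P_s$ be the law of
\begin{equation}
\label{eq:Ps}
T=G+(s-1)\,\va_G\otimes\mI.
\end{equation}
Under $\mathbb P_s$, the vector $\va=s\,\va_G$ has law $N(0,s^2\mI/d)$, and the traceless parts are unchanged. Thus the conditional law of $T$ given $\va$ does not depend on $s$.

The following lemma shows that adaptive queries reveal no more about $\va$ than one noisy observation of it.

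\begin{lemma}
\label{lem:suff}
Fix a deterministic method that makes $N$ queries to $g_T$, with $r=2N\leq d/2$. There are a record $\sH$ that determines all the answers and a vector $\vy\in\R^d$ determined by $\sH$, such that under every $\mathbb P_s$:
\begin{enumerate}
\item[(i)] $\vy-\va$ is independent of $\va$ and has law $N(0,(1/r-1/d)\mI)$;
\item[(ii)] the conditional law of $\sH$ given $(\va,\vy)$ depends on neither $\va$ nor $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
After each query, update $U$ and $V$ and reveal the orthogonal projection of $T$ onto
\[
\sL=(\R^d\otimes V\otimes V)+(U\otimes V\otimes\R^d)+(U\otimes\R^d\otimes V).
\]
The gradient of $g_T$ has blocks $T(\cdot,\vv,\vv)/d$ and $(T(\vu,\vv,\cdot)+T(\vu,\cdot,\vv))/d$. So this projection determines the value, the gradient, and the derivative of the gradient in the queried direction. After the last query, enlarge $V$ to dimension exactly $r$ by a fixed rule and reveal the projection once more. Let $\sH$ be everything revealed, and set $y_i=\tr(\mP_V\mT_i)/r$.

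First let $s=1$, so that $T$ is standard Gaussian. The spaces $\sL$ increase, and each is determined by what was revealed before. By induction, the component of $T$ orthogonal to $\sL$ is, conditionally on $\sH$, a standard Gaussian element of $\sL^\perp$. For every $\vc\in\R^d$, the array $\vc\otimes\mP_V$ lies in $\sL$, and the array $\vc\otimes(\mI-\mP_V)$ is orthogonal to $\sL$. Hence $\vy$ is determined by $\sH$. Moreover, the vector
\[
d\va-r\vy=\big(\tr((\mI-\mP_V)\mT_i)\big)_{i=1}^d
\]
has conditional law $N(0,(d-r)\mI)$, so it is independent of $\sH$. Consequently $\va$ and $\sH$ are conditionally independent given $\vy$, which is (ii) for $s=1$.

Since $d\va$ has law $N(0,d\mI)$, dividing characteristic functions shows that $r\vy$ has law $N(0,r\mI)$. Thus $\va$ and $\vy$ are jointly Gaussian, with covariances $\mI/d$ and $\mI/r$ and cross-covariance $\mI/d$. This is (i) for $s=1$. Both statements concern only the conditional law of $\sH$ given $\va$, which is the same for all $s$.
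\end{proof}

By (i), the law of $\vy$ under $\mathbb P_s$ is $N(0,v_s\mI)$, where
\begin{equation}
\label{eq:vs}
v_s=\frac{s^2}{d}+\frac1r-\frac1d\;\geq\;\frac1{2r}.
\end{equation}
We also need the following properties of a typical $g_T$.

\begin{lemma}
\label{lem:typical}
Let $0<s\leq\sqrt d$. Under $\mathbb P_s$, it is likely that $0.9s\leq\|\va\|\leq1.1s$ and that the Hessian of $g_T$ has norm at most $36$ on the cube. If $s\leq1$, it is also likely that the covariance of $\nabla_\vu g_T$ under $\rho$ is within $O(d^{-1/2})$ of $\mI/9$ in norm.
\end{lemma}

\begin{proof}
The first claim is the law of large numbers for $\|\va_G\|^2$. Let $\|T\|$ be the maximum of the trilinear form over triples of unit vectors. For $\alpha_1,\alpha_2,\alpha_3\in[-1,1]$ we have $1-\alpha_1\alpha_2\alpha_3\leq\sum_j(1-\alpha_j)$. The increments of the process $G(\vw_1,\vw_2,\vw_3)$ are therefore dominated by those of $\sum_j\vg_j^T\vw_j$, where the $\vg_j$ are independent standard Gaussian vectors. The Sudakov--Fernique inequality gives $\E\|G\|\leq3\sqrt d$, and Gaussian concentration makes $\|G\|\leq4\sqrt d$ likely~\cite{vershynin}. Then \eqref{eq:Ps} gives $\|T\|\leq6\sqrt d$. The second derivative of $g_T$ along a unit vector with parts $\vu',\vv'$ is
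\[
\frac2d\big(T(\vu,\vv',\vv')+T(\vu',\vv,\vv')+T(\vu',\vv',\vv)\big).
\]
Since $\|\vu\|,\|\vv\|\leq\sqrt d$ on the cube, its absolute value is at most $36$.

The monomials $v_jv_l$ with $j<l$ and $v_j^2$ are uncorrelated under $\rho$, with variances $1/9$ and $4/45$. The covariance of $\nabla_\vu g_T$ therefore equals
\[
\frac{2}{9d^2}\,\mGamma_1\mGamma_1^T+\frac{4}{45d^2}\,\mGamma_2\mGamma_2^T,
\]
where $\mGamma_1$ has entries $(T_{ijl}+T_{ilj})/\sqrt2$, indexed by $i$ and the pairs $j<l$, and $\mGamma_2$ has entries $T_{ijj}$. The matrix $\mGamma_1$ is standard Gaussian of size $d\times d(d-1)/2$, so the first term is likely $\mI/9+O(d^{-1/2})$. For $s\leq1$, the matrix $\mGamma_2$ is a standard Gaussian matrix plus a rank-one matrix of norm at most $\|\va_G\|\sqrt d$. So the second term is likely $O(1/d)$.
\end{proof}

For the eigenvalue bound we add known terms that place $\lambda_1$ at an eigenvalue crossing. There it responds to $\|\va\|$ at first order.

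\begin{proof}\emph{(Theorem~\ref{thm:lowereig}.)}
A method that achieves error $\eps$ also achieves any larger error, so we may assume $\eps\geq m^{-1/4}$. Let $s=3000\eps$, and note that $2s\leq1$. Let $\alpha=(63^2/3+1/9)^{1/2}$, so that $36<\alpha<36.5$, and define
\[
F(\vx)=\alpha x_0+\tfrac{63}{2}\|\vu\|^2+g_T(\vx),\qquad f=F/100.
\]
Draw $T$ from $\mathbb P_s$ or $\mathbb P_{2s}$, and work on the likely event of Lemma~\ref{lem:typical}. The Hessian of $F$ has norm at most $99$, and its mean gradient is $(\alpha,\va/3,\mathbf 0)$. Hence $f\in\sF$.

The $(x_0,\vu)$-part of $\nabla F$ is even in $\vv$, and the $\vv$-part is odd in $\vv$. So the second moment matrix of $\nabla F$ is block diagonal. Its $\vv$-block is the covariance of $\nabla_\vv g_T$, which has norm at most $36^2<\alpha^2$ by Lemma~\ref{lem:cov}. The vectors $63\vu$ and $\nabla_\vu g_T$ are independent under $\rho$, so the other block is
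\[
\begin{bmatrix}\alpha^2&\alpha\va^T/3\\ \alpha\va/3&\alpha^2\mI+\va\va^T/9\end{bmatrix}+O(d^{-1/2}).
\]
It follows that
\[
10^4\lambda_1=\psi(\|\va\|/3)+O(d^{-1/2}),\qquad
\psi(t)=\alpha^2+t^2/2+t\sqrt{\alpha^2+t^2/4}.
\]
We have $\psi'\geq\alpha>36$ for $t\geq0$. Also $\|\va\|\leq1.1s$ under $\mathbb P_s$ and $\|\va\|\geq1.8s$ under $\mathbb P_{2s}$. The two ranges of $\lambda_1$ are thus separated by at least $10^{-4}(8.4s-O(d^{-1/2}))>2\eps$. So the laws of $\sH$ under $\mathbb P_s$ and $\mathbb P_{2s}$ must have total variation distance at least $1/4$, on average over the seed.

Queries to $f$ are equivalent to queries to $g_T$. By Lemma~\ref{lem:suff}(ii), the distance is at most that between $N(0,v_s\mI)$ and $N(0,v_{2s}\mI)$. By \eqref{eq:vs}, $v_{2s}/v_s=1+\delta$ with $0\leq\delta\leq6rs^2/d$. The Kullback--Leibler divergence is
\[
\frac d2\big(\delta-\log(1+\delta)\big)\leq\frac{d\delta^2}{4}\leq\frac{9r^2s^4}{d}.
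\]
Pinsker's inequality requires this to be at least $1/8$. Hence $r\geq\sqrt d/(9s^2)$.
\end{proof}

\begin{proof}\emph{(Theorem~\ref{thm:lowervec}.)}
Let $1000\leq s\leq\sqrt d$, draw $T$ from $\mathbb P_s$, and set $f=g_T/(0.4s)$. On the likely event of Lemma~\ref{lem:typical},
\[
\vb=\frac{(0,\va,\mathbf 0)}{1.2s},\qquad\frac34\leq\|\vb\|\leq1,\qquad\|\mH\|\leq\frac{90}{s}\leq0.09.
\]
Thus $f\in\sF$, and $\|\mSigma\|\leq0.0081$ by Lemma~\ref{lem:cov}. Since $\lambda_1\geq\|\vb\|^2$ and $\lambda_2\leq\|\mSigma\|$, the gap exceeds $1/2$. Let $\vw_1$ be the first eigenvector. Projecting $\lambda_1\vw_1=\mC\vw_1$ onto the complement of $\vb$ shows that the lines spanned by $\vw_1$ and $\vb$ are at distance at most $\|\mSigma\|/\lambda_1<0.02$.

Let $\hat\vu$ be the $\vu$-part of a unit vector spanning the method's output. If the method succeeds, its output is within distance $0.52$ of the line spanned by $\vb$, so $|\hat\vu^T\va|\geq0.85\|\va\|\geq0.76s$. This happens with probability at least $0.6$, and therefore $\E[(\hat\vu^T\va)^2]\geq s^2/3$.

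By Lemma~\ref{lem:suff}, the conditional law of $\va$ given $\sH$ is its conditional law given $\vy$. That law is Gaussian, with mean $s^2\vy/(dv_s)$ and with variance at most $s^2/d$ in every direction. Using $\|\hat\vu\|\leq1$ and \eqref{eq:vs},
\[
\E[(\hat\vu^T\va)^2]\leq\frac{s^4}{d^2v_s^2}\,\E\|\vy\|^2+\frac{s^2}{d}\leq\frac{2rs^4}{d}+\frac{s^2}{d}.
\]
The two bounds give $N=r/2\geq d/(16s^2)$. Take $s=1000$.
\end{proof}

In the last proof $\nabla f$ vanishes at the origin, so $\|\nabla f\|\leq L=90\sqrt m/s$ on the cube. The bound $N\geq d/(16s^2)$ then reads $N\geq cL^2/\lambda_1$. Varying $s$ shows that, for subspaces, no method can remove the factor $L^2/\lambda_1$ from \eqref{eq:his} when this factor lies between a large constant and $cm$.

\section{Summary and conclusions}

We have studied the cost of the eigenpairs of $\mC$ for functions whose Hessian and mean gradient have norm at most one. The matrix is the sum of a covariance and a rank-one term. The covariance can be applied to vectors through pairs of Hessian products, so its leading eigenvalues, and its leading eigenspaces when there is a gap, cost polylogarithmically many queries. The rank-one term is the expensive part. On the cube, in the worst case and at fixed small accuracy, its effect on the eigenvalues costs order $\sqrt m$ queries and its direction costs order $m$. An analyst can therefore check for a gap of constant size at about the square root of the cost of computing the subspace.

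These results concern query counts. We have not optimized the constants or tested the methods numerically. The gain over Monte Carlo arises when the spectrum has a long tail, and it can disappear when the square of the Hessian bound is much larger than the eigenvalues of interest. We have not determined the best dependence on that ratio, or the best dependence on $m$ and $\eps$ when the mean gradient is known.

\end{document}
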